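# When Do the Two Sentropies Agree?

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity-sensitive entropy ("sentropy") has two standard forms, the Leinster–Cobbold–Reeve diversity (LCR) and the Vendi score (VS). Nguyen et al. proved that VS is at least LCR. We ask what their ratio says about a dataset, and show that it controls how well the dataset can be divided into hard clusters. If the ratio at order one is $K$, there is a clustering in which the similarity of an element to its exemplar, and the share of its total similarity that comes from its own cluster, both have geometric mean $\Omega(1/(K\log(eK)))$. This is optimal, including the logarithm. As $K\to1$, both means are $1-O(K-1)$. At every finite order above one there is also a converse: the logarithm of the ratio is within constant factors of the cost of the best clustering. The results hold for every positive semi-definite similarity matrix, with constants independent of dataset size, dimension and number of clusters.

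## 1. Introduction

There are three common ways to count the distinct things in a dataset. LCR discounts each element by its similarity to the others [2, 3]. VS takes the entropy of the spectrum of the similarity matrix [4, 5]. The third way is to cluster the data and count the clusters.

Nguyen et al. [1] compared all three. They proved that $\mathrm{VS}\ge\mathrm{LCR}$, and found that the two nearly coincide on some datasets and are far apart on others. Neither tracked the number of clusters returned by a density-based algorithm.

In one situation all three counts do agree. Suppose the similarity is 1 within the blocks of a partition and 0 between blocks. Then both sentropies equal the effective number of blocks. This raises an inverse question: **if LCR and VS are close, must there be a hard clustering that explains why?** We show that there must, and determine how good a clustering a given ratio guarantees.

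## 2. Related Work

### 2.1 The two sentropies

A *dataset* is a finite set $X$ with a positive probability vector $p$ and a positive semi-definite (PSD) matrix $Z$ whose entries lie in $[0,1]$ and whose diagonal is 1. Choose unit vectors $v_x$ with $Z_{xy}=\langle v_x,v_y\rangle$. For $S\subseteq X$ put
$$r_x^S=\sum_{y\in S}p_yZ_{xy},\qquad \rho_S=\sum_{x\in S}p_xv_xv_x^{\mathsf T},\qquad G_S=\big(\sqrt{p_xp_y}\,Z_{xy}\big)_{x,y\in S}.$$
The matrices $\rho_S$ and $G_S$ have the same nonzero eigenvalues. We omit $S$ when $S=X$. The number $r_x$ is the *ordinariness* of $x$. LCR and VS of order $q$ are
$$D_q=\Big(\sum_xp_xr_x^{q-1}\Big)^{1/(1-q)},\qquad \mathrm{VS}_q=(\operatorname{tr}\rho^q)^{1/(1-q)},$$
with limits taken at $q=1$. We call $\Delta_q=\log(\mathrm{VS}_q/D_q)$ the *gap*. The main theorem of [1] gives $\Delta_q\ge0$ for $q\ge0$.

### 2.2 Measures of cluster quality

A *clustering* is a partition of $X$ together with an exemplar $y_c\in c$ for each cluster $c$. Write $m_c=p(c)$. We use two familiar measures of quality.

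- The *tightness* $t_c=\prod_{x\in c}Z_{xy_c}^{p_x/m_c}$ is the geometric mean similarity to the exemplar. For the similarity $e^{-k\|x-y\|}$ used in [1], $\log(1/t_c)$ is $k$ times the mean distance to the exemplar, the usual medoid cost.
- The *isolation* of $x\in c$ is $r_x^c/r_x$. Averaging its reciprocal gives the redundancy of Reeve et al. [3].

Either can be made perfect alone, by using singletons or a single cluster. We therefore define the *fit* of $x\in c$ to be
$$\theta_x=\min\{t_c,\ r_x^c/r_x\}.$$
Weight the elements as $D_q$ does, by $w_x=p_xr_x^{q-1}/W$, where $W=\sum_xp_xr_x^{q-1}$. The *misfit* of the clustering is
$$\frac{1}{1-q}\log\sum_xw_x\theta_x^{q-1}\quad(q>1),\qquad\qquad \sum_xp_x\log\frac1{\theta_x}\quad(q=1).$$
Let $\Gamma_q$ be the least misfit of any clustering. It vanishes exactly when $Z$ is the 0–1 matrix of a partition.

### 2.3 Spectral criteria for cluster structure

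Bach [6] compares the spectral entropy of a kernel with the Shannon entropy of a smoothed distribution. Higher-order Cheeger inequalities [7] produce sparse cuts from small Laplacian eigenvalues, with losses that depend on the number of parts. Guarantees for kernel spectral clustering [8] start from a well-separated mixture.

The closest structural results we know concern 0–1 matrices. Jin, Milojević, Tomon and Zhang [9] show that a graph whose least eigenvalue is small in absolute value contains a large clique, and is close to a disjoint union of cliques if it is dense. Goh and Hatami [10] find large block structures in Boolean matrices of bounded factorization norm. Here the entries are real and the row sums may span arbitrarily many scales. At order one, the clustering must also account for every element.

Several ingredients below are borrowed. Lemma 1 is a weighted form of Lemma 2 of [1], and our use of the Araki–Lieb–Thirring inequality adapts theirs. That positivity forces neighborhoods to be dense is used in [9]. The greedy procedure is modeled on those for minimum-entropy set cover [11] and facility location [12]. Lemma 4 follows the pattern of the rounding arguments in [13, 14].

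## 3. Theorem: the gap controls the misfit

Our main result is the following.

**Theorem 1.** *Let $1\le q<\infty$, and put*
$$a_q=\min\Big\{\frac{q-1}{q+1},\frac12\Big\},\qquad b_q=\max\{1,q-1\}.$$
*There is a constant $C_q$, depending only on $q$, such that every dataset satisfies*
$$a_q\Delta_q\ \le\ \Gamma_q\ \le\ b_q\Delta_q+C_q\log(1+\Delta_q).\tag{1}$$
*There is also an absolute constant $C$ such that*
$$\Gamma_1\le\Delta_1+\log(1+\Delta_1)+C.\tag{2}$$

Section 4 shows that $b_q$ is optimal for every $q$, and that (2) is optimal up to the value of $C$. From now on $C$ denotes a constant that depends at most on $q$ and may change from line to line.

**Lemma 1.** *For every $S\subseteq X$ and every vector $\xi$,*
$$\sum_{x\in S}\frac{p_x\langle v_x,\xi\rangle^2}{r_x^S}\le|\xi|^2.\tag{3}$$
*Consequently every cluster $c$ satisfies*
$$\sum_{x\in c}p_x\log r_x^c\ge m_c\log(m_ct_c^2).\tag{4}$$

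*Proof.* The PSD operator $\sum_{x\in S}(p_x/r_x^S)v_xv_x^{\mathsf T}$ has the same nonzero eigenvalues as the stochastic matrix $(p_yZ_{xy}/r_x^S)_{x,y\in S}$. Its norm is therefore at most 1, which is (3). For (4), take $S=c$ and $\xi=v_{y_c}$, and apply the inequality of arithmetic and geometric means. ∎

Define
$$\tau_x=\frac1{r_x}\sum_yp_yZ_{xy}^2\in(0,1],\qquad \varphi_x=1-\tau_x.$$
Thus $\varphi_x=0$ exactly when row $x$ of $Z$ contains only zeros and ones.

**Lemma 2.** *We have*
$$\sum_xp_x\log\frac1{\tau_x}\le\Delta_1,\qquad\text{and}\qquad\sum_xw_x\varphi_x\le b_q\Delta_q\quad(q\ge1).\tag{5}$$
*For $q>1$ and $S\subseteq X$, put $\alpha=\min\{1,q-1\}$ and*
$$E(S)=\frac1W\sum_{x,y\in S}p_xp_yZ_{xy}^2(r_xr_y)^{q/2-1}.$$
*Then*
$$\operatorname{tr}\rho_S^q\le W\,w(S)^{1-\alpha}E(S)^\alpha.\tag{6}$$

*Proof.* We begin with (6). Let $R=\operatorname{diag}(r_x)_{x\in S}$ and $M=R^{-1/2}G_SR^{-1/2}$. Lemma 1 gives $0\preceq M\preceq I$ when $S=X$, and hence for every $S$. Also
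$$\operatorname{tr}(R^{q/2}MR^{q/2})=Ww(S),\qquad \operatorname{tr}(R^{q/4}MR^{q/4})^2=WE(S).$$

Suppose $q\ge2$. The Araki–Lieb–Thirring inequality [15] states that $\operatorname{tr}(ABA)^{st}\le\operatorname{tr}(A^sB^sA^s)^t$ for PSD $A,B$, $s\ge1$ and $t>0$. Take $s=q/2$ and $t=2$. Since $M^{q/2}\preceq M$,
$$\operatorname{tr}G_S^q\le\operatorname{tr}(R^{q/4}M^{q/2}R^{q/4})^2\le WE(S).$$

For $1<q<2$ we use the three-lines theorem for Schatten norms [16]. It concerns a bounded analytic matrix function $F$ on $0\le\operatorname{Re}z\le1$ with $\|F\|_1\le A_0$ on the left edge and $\|F\|_2\le A_1$ on the right edge, and gives $\|F(2-2/q)\|_q^q\le A_0^{2-q}A_1^{2(q-1)}$. Take
$$F(z)=R^{q(2-z)/4}MR^{q(2-z)/4}.$$
Imaginary powers of $R$ are unitary, so we may take $A_0=Ww(S)$ and $A_1^2=WE(S)$. Since $F(2-2/q)=G_S$, this proves (6).

For (5), note that $v_x$ lies in the range of $\rho$ and $\langle v_x,\rho v_x\rangle=\tau_xr_x$. For concave $\Phi$ on $(0,\infty)$, Jensen's inequality gives
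$$\operatorname{tr}\rho\,\Phi(\rho)=\sum_xp_x\langle v_x,\Phi(\rho)v_x\rangle\le\sum_xp_x\Phi(\tau_xr_x).\tag{7}$$
Taking $\Phi=\log$ proves the first part of (5), and the second part at $q=1$ follows. For $1<q\le2$, taking $\Phi(\lambda)=\lambda^{q-1}$ gives
$$e^{-(q-1)\Delta_q}\le\sum_x w_x\tau_x^{q-1}\le\Big(\sum_x w_x\tau_x\Big)^{q-1}.$$
For $q\ge2$, (6) and $2(r_xr_y)^{q/2-1}\le r_x^{q-2}+r_y^{q-2}$ give $e^{-(q-1)\Delta_q}\le E(X)\le\sum_x w_x\tau_x$. In both cases $\sum_x w_x\varphi_x\le1-e^{-b_q\Delta_q}\le b_q\Delta_q$. ∎

**The greedy procedure.** The input is a set $A\subseteq X$ and a number $h_x\ge0$ for each $x\in A$. Start with $U=A$. While $U$ is nonempty, consider two kinds of candidate:

- for $y\in U$ and $0<u\le1$, the *ball* $B(y,u)=\{x\in U: Z_{xy}\ge u,\ r_x\ge r_y/2\}$, with value $u^2p(B(y,u))$;
- each element $x\in U$, with value $h_x$.

Choose a candidate of greatest value and remove it from $U$. A chosen ball becomes a cluster with exemplar $y$, and a chosen element is *set aside*. Let $f_x$ be the value of the candidate that removed $x$.

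The chosen values are positive and non-increasing, and $f_x\ge h_x$. Put
$$J_x=2r_x/f_x,\qquad A_J=\{x\in A:J_x\ge J\}.$$
A large $J_x$ means that $x$ was poorly served. The next lemma shows that such elements can be only weakly similar to one another.

**Lemma 3.** *If $y\in A$ and $f_y\le\ell$, then*
$$\sum_{x\in A:\ f_x\le\ell,\ r_x\ge r_y/2}p_xZ_{xy}^2\le2\ell\Big(1+\log_+\frac{r_y}{\ell}\Big).\tag{8}$$
*For $J\ge1$, every real function $\psi$ and every vector $\xi$ satisfy*
$$\sum_{x,y\in A_J}p_xp_yZ_{xy}^2\psi_x\psi_y\le\frac{C(1+\log J)^2}{J}\sum_{x\in A_J}p_xr_x\psi_x^2,\tag{9}$$
$$\sum_{x\in A_J}\frac{p_x\langle v_x,\xi\rangle^4}{r_x}\le\frac{C(1+\log J)^2}{J}\,|\xi|^4.\tag{10}$$

*Proof.* At the first step whose value is at most $\ell$, the set $U$ is $\{x\in A:f_x\le\ell\}$, and it contains $y$. So the elements in (8) with $Z_{xy}\ge u$ have mass at most $\ell/u^2$. By Markov's inequality their mass is also at most $r_y/u$. The sum is thus at most $\int_0^12\min\{r_y,\ell/u\}\,du$, which gives (8).

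For (9) we may assume $\psi\ge0$. Split $A_J$ into layers $L_i=\{x\in A_J:2^{i-1}<r_x\le2^i\}$. Let $Q_{ij}$ be the part of the left side of (9) with $x\in L_i$ and $y\in L_j$. For $y\in L_i$, (8) with $\ell=2^{i+1}/J$ gives
$$\sum_{x\in L_i}p_xZ_{xy}^2\le\varepsilon r_y,\qquad \varepsilon=8(1+\log J)/J.$$
Hence $Q_{ii}\le\varepsilon\sum_{y\in L_i}p_yr_y\psi_y^2$. The matrix $(Z_{xy}^2)$ is PSD, so $2Q_{ij}\le Q_{ii}+Q_{jj}$. The terms with $|i-j|\le1+2\log_2J$ therefore contribute at most $(3+4\log_2J)\,\varepsilon\sum_{y\in A_J} p_yr_y\psi_y^2$.

In every remaining pair, $r_x$ and $r_y$ differ by a factor of at least $J^2$. Call such pairs *far*. Since
$$2\psi_x\psi_y\le\psi_y^2\sqrt{r_y/r_x}+\psi_x^2\sqrt{r_x/r_y},$$
the far pairs contribute at most
$$\sum_{y\in A_J}p_y\psi_y^2\sqrt{r_y}\sum_{x\text{ far from }y}\frac{p_xZ_{xy}^2}{\sqrt{r_x}}.$$
In the inner sum, the terms with $r_x\ge J^2r_y$ total at most $\sqrt{r_y}/J$, because $\sum_xp_xZ_{xy}^2\le r_y$. The terms with $r_x\le r_y/J^2$ also total at most $\sqrt{r_y}/J$, because $\sum_xp_xZ_{xy}^2/r_x\le1$ by (3). This proves (9).

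Finally, (9) bounds the norm of the Gram matrix of the vectors $\sqrt{p_x/r_x}\;v_x\otimes v_x$ for $x\in A_J$. The sum of their outer products has the same norm. Evaluating its quadratic form at $\xi\otimes\xi$ gives (10). ∎

Small gaps need one more construction. Call $x$ *crisp* if $\varphi_x\le1/1200$.

**Lemma 4.** *There are disjoint sets $c\subseteq X$, called cores, with crisp exemplars $y_c\in c$, such that every crisp $x$ lies in a core $c$ and satisfies*
$$|v_x-v_{y_c}|^2\le74\varphi_x,\qquad r_x^c\ge(1-32\varphi_x)r_x,\qquad\log(1/t_c)\le2\varphi_x.$$

*Proof.* Put $d(x,y)=|v_x-v_y|$. Then $Z_{xy}=1-d(x,y)^2/2$, so
$$\sum_zp_zZ_{xz}\,d(x,z)^2=2\varphi_xr_x.\tag{11}$$
Let $N(x)=\{z:d(x,z)\le1/4\}$. For crisp $x$, (11) gives
$$p(N(x))\ge r_x^{N(x)}\ge(1-32\varphi_x)r_x\ge0.97\,r_x.\tag{12}$$

Scan the crisp elements in order of increasing $\varphi$. Select an element if its distance from every earlier selection exceeds 1. The cores are the sets $\{z:d(y,z)\le1/2\}$ for selected $y$. They are disjoint.

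Let $x$ be crisp. Some selected $y$ has $\varphi_y\le\varphi_x$ and $d(x,y)\le1$. Let $r^*=\max\{r_x,r_y\}$, and let $N$ be one of $N(x),N(y)$ whose center attains this maximum. Each $z\in N$ is within $5/4$ of both $x$ and $y$, so $Z_{xz},Z_{yz}\ge7/32$. By (11) and (12),
$$\frac{r^*}2\,d(x,y)^2\le2\sum_{z\in N}p_z\big(d(x,z)^2+d(y,z)^2\big)\le\frac{256}7\,\varphi_xr^*.$$
Thus $d(x,y)^2\le74\varphi_x<1/16$. It follows that $N(x)$ lies in the core $c$ of $y$, and (12) gives the second claim.

On $c$ we have $Z_{yz}\ge7/8$, so $\log(1/Z_{yz})\le\frac{64}{49}Z_{yz}(1-Z_{yz})$. Hence $m_c\log(1/t_c)\le\frac{64}{49}\varphi_yr_y$. Since $m_c\ge0.97\,r_y$, the third claim follows. ∎

*Proof of Theorem 1.* Cases 1 and 2 prove the upper bounds up to an additive constant. Cases 3 and 4 remove that constant from (1). Case 5 proves the lower bound.

For Cases 1 and 2, run the greedy procedure with $A=X$ and $h=0$. Nothing is set aside, so the result is a clustering. Let $c=B(y,u)$ be one of its clusters, with value $f=u^2m_c$. For $x\in c$ we have $um_c\le r_y\le2r_x$ and $u\le t_c$. Hence $f\le2t_cr_x$, and in particular $J_x\ge1$. Also, (3) with $S=c$ and $\xi=v_y$ gives $\sum_{x\in c}p_xf/r_x^c\le m_c$. Therefore
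$$\sum_{x\in c}\frac{p_x}{m_c}\,\frac{f}{\theta_xr_x}\le\sum_{x\in c}\frac{p_x}{m_c}\Big(\frac f{t_cr_x}+\frac f{r_x^c}\Big)\le3.$$
So the harmonic mean of $\theta_xr_x$ on $c$ is at least $f/3$, and the same holds for its power mean of order $q-1$. Summing over clusters gives
$$\Gamma_q\le g+\log\tfrac32,\qquad\text{where}\quad g=\frac1{1-q}\log\sum_xw_xJ_x^{1-q}\ge0.\tag{13}$$
At $q=1$ this means $g=\sum_xp_x\log J_x$.

#### Case 1: large gaps, $q=1$

We compare the greedy values with the eigenvalues of $\rho$. For integers $i,j\ge0$, let $S_i=\{x:e^{-i-1}<f_x\le e^{-i}\}$, and let $\Pi_j$ be the spectral projection of $\rho$ for the interval $(e^{-j-1},e^{-j}]$. The numbers
$$P_{ij}=\operatorname{tr}(\rho_{S_i}\Pi_j)$$
form a probability distribution with marginals $p(S_i)$ and $\nu_j=\operatorname{tr}(\rho\Pi_j)$. We have $\sum_x p_x\log(1/f_x)\le1+\sum_i i\,p(S_i)$ and $\log\mathrm{VS}_1\ge\sum_j j\nu_j$. Hence
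$$g\le\Delta_1+\sum_{i,j}(i-j)P_{ij}+1+\log2.\tag{14}$$

Put $\eta_i=e^i\operatorname{tr}\rho_{S_i}^2$ and $\eta=\sum_i\eta_i$. By symmetry and (8),
$$\operatorname{tr}\rho_{S_i}^2\le2\sum_{y\in S_i}p_y\sum_{x\in S_i:\,r_x\ge r_y}p_xZ_{xy}^2\le4e^{-i}\sum_{y\in S_i}p_y(1+\log J_y).$$
Thus $\eta\le4(1+g)$.

The rank of $\Pi_j$ is at most $e^{j+1}\nu_j$, so Cauchy–Schwarz gives $P_{ij}\le(e^{1+j-i}\eta_i\nu_j)^{1/2}$. A second application gives, for each integer $k$,
$$\sum_{i-j=k}P_{ij}\le(\eta\,e^{1-k})^{1/2}.$$
Consequently
$$\sum_{i,j}(i-j)P_{ij}\le\log\eta+\sum_{k>\log\eta}(k-\log\eta)\,e^{(1-k+\log\eta)/2}\le\log\eta+C.$$
Now (14) reads $g\le\Delta_1+\log(1+g)+C$. This implies $g\le2\Delta_1+C$, and substituting back gives $g\le\Delta_1+\log(1+\Delta_1)+C$. With (13), this proves (2).

#### Case 2: large gaps, $q>1$

For $k\ge0$ let $X_k=\{x:2^k\le J_x<2^{k+1}\}$. Apply (9) with $J=2^k$, taking $\psi_x=r_x^{q/2-1}$ on $X_k$ and $\psi_x=0$ elsewhere. This gives
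$$E(X_k)\le C(1+k)^22^{-k}w(X_k).$$
The definition of $g$ gives
$$w(X_k)\le\min\{1,2^{k+1}e^{-g}\}^{q-1}\le\min\{1,2^{k+1}e^{-g}\}^{\alpha}.$$
By (6), therefore,
$$\operatorname{tr}\rho_{X_k}^q\le CW(1+k)^2\min\{2^{-k},e^{-g}\}^\alpha.$$
Since $\rho=\sum_k\rho_{X_k}$, the triangle inequality for the Schatten $q$-norm yields
$$e^{-(q-1)\Delta_q/q}\le C\sum_{k\ge0}(1+k)^{2/q}\min\{2^{-k},e^{-g}\}^{\alpha/q}\le C(1+g)^3e^{-\alpha g/q}.$$
As $(q-1)/\alpha=b_q$, this says $g\le b_q\Delta_q+C\log(2+g)$. Substituting back as in Case 1, we obtain
$$\Gamma_q\le b_q\Delta_q+C\log(2+\Delta_q).\tag{15}$$

Bounds (2) and (15) give the upper bound in (1) when $\Delta_q$ exceeds any fixed positive constant. It remains to prove $\Gamma_q\le C\Delta_q$ for small $\Delta_q$.

#### Case 3: small gaps, $q>1$

Use the cores of Lemma 4 as clusters, and make all other elements singletons. A crisp $x$ has $\theta_x\ge1-32\varphi_x$, so every $x$ has $1-\theta_x\le1200\varphi_x$. Since $1-\theta^{q-1}\le b_q(1-\theta)$ on $[0,1]$, (5) gives
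$$\sum_xw_x\theta_x^{q-1}\ge1-1200\,b_q^2\Delta_q.$$
Thus $\Gamma_q\le C\Delta_q$ when $\Delta_q\le1/(2400\,b_q^2)$.

#### Case 4: small gaps, $q=1$

Here a set of small mass can carry a large cost, so the non-crisp elements must also be clustered well. Let $A$ be the set of these elements. By (5), $p(A)\le1200\Delta_1$. Run the greedy procedure on $A$ with
$$h_x=\max_{\text{cores }c}\,m_cZ_{xy_c}^3,$$
taking $h_x=0$ if there are no cores. Form a clustering of $X$, with a weight on each cluster, as follows.

- Each chosen ball is a cluster. Its weight is its mass.
- Each set-aside element $x$ picks a core attaining $h_x$. The crisp elements of a core $c$, together with the elements that picked $c$, form a cluster with exemplar $y_c$. Its weight is the mass of the original core.

The weights total at most $1+p(A)$. Let $\mu_x$ be the weight of the cluster of $x$, and let $z_x$ be the similarity of $x$ to its exemplar. By Gibbs' inequality, the entropy of the cluster masses is at most $p(A)+\sum_x p_x\log(1/\mu_x)$. Combining this with (4) and $\theta_x\ge t_c\,r_x^c/r_x$, both applied to the new clusters, gives
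$$\Gamma_1\le p(A)+\sum_xp_x\log\frac{r_x}{\mu_xz_x^3}.\tag{16}$$

There are three kinds of term. For crisp $x$, Lemma 4 gives $\mu_x\ge(1-32\varphi_x)r_x$ and $z_x\ge1-37\varphi_x$, so these terms total at most $C\Delta_1$. For set-aside $x$ we have $\mu_xz_x^3=f_x$. For $x$ in a chosen ball $B(y,u)$ we have $\mu_xu\le2r_x$, so $\mu_xz_x^3\ge\mu_xu^3\ge f_x^2/(2r_x)$. Hence
$$\Gamma_1\le C\Delta_1+2\sum_{x\in A_1}p_x\log J_x.\tag{17}$$

To bound the last sum, define a residual vector $\xi_y$ for each $y\in X$. Put $\xi_y=v_y-v_{y_c}$ if $y$ is a crisp element of the core $c$, and $\xi_y=v_y$ if $y\in A$. Lemma 4 and (5) give
$$\sum_yp_y|\xi_y|^4\le1200\Delta_1.\tag{18}$$
We claim that, for $x\in A$ and all $y$,
$$Z_{xy}^5\le16\langle v_x,\xi_y\rangle^4+16f_xZ_{xy}^2/r_y.\tag{19}$$
This is clear if $Z_{xy}\le2\langle v_x,\xi_y\rangle$, which covers every $y\in A$. Otherwise $y$ is a crisp element of a core $c$, and $Z_{xy}\le2Z_{xy_c}$. Since $m_c\ge r_y/2$, we then have $Z_{xy}^3\le8h_x/m_c\le16f_x/r_y$. This proves (19).

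Multiply (19) by $p_y/r_x$ and sum over $y$. On the left, use Jensen's inequality for the probabilities $p_yZ_{xy}/r_x$. On the right, use (3). The result is
$$\tau_x^4\le16\sum_yp_y\frac{\langle v_x,\xi_y\rangle^4}{r_x}+\frac{32}{J_x}.$$
Now sum over $x\in A_J$ with weights $p_x$. By (10), (18) and the bound on $p(A)$,
$$\sum_{x\in A_J}p_x\tau_x^4\le C\Delta_1\frac{(1+\log J)^2}{J}\qquad(J\ge1).$$
Multiplying by $\sqrt{2J}$ and summing over $J=1,2,4,\dots$ gives $\sum_{x\in A_1}p_x\tau_x^4\sqrt{J_x}\le C\Delta_1$. Finally,
$$\log J_x=2\log\big(\tau_x^4\sqrt{J_x}\big)+8\log\frac1{\tau_x}\le2\tau_x^4\sqrt{J_x}+8\log\frac1{\tau_x}.$$
By (5) and (17), $\Gamma_1\le C\Delta_1$.

#### Case 5: the lower bound

There is nothing to prove at $q=1$. Let $q>1$, put $\beta=\max\{2,q-1\}$, and take an optimal clustering. For a cluster $c$ with $t_c>0$, let $\lambda_c=\|G_c\|=\|\rho_c\|$. Then
$$m_ct_c^2\le\langle v_{y_c},\rho_cv_{y_c}\rangle\le\lambda_c.$$
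Applying $G_c$ to the vector $(\sqrt{p_x})_{x\in c}$ gives
$$\sum_{x\in c}p_x(r_x^c)^2\le m_c\lambda_c^2,\qquad r_x^c\le\Big|\sum_{y\in c}p_yv_y\Big|\le\sqrt{m_c\lambda_c}\le\frac{\lambda_c}{t_c}.$$
For $q\le3$ use the first of these bounds and concavity. For $q\ge3$ use both bounds. Either way,
$$\sum_{x\in c}p_x(r_x^c)^{q-1}\le m_c\lambda_c^{q-1}t_c^{2-\beta}\le\lambda_c^q\,t_c^{-\beta}.$$
The leading eigenvectors of the blocks $G_c$ have disjoint supports, so convexity gives $\operatorname{tr}G^q\ge\sum_c\lambda_c^q$. Clusters with $t_c=0$ have $\theta_x=0$. Therefore
$$e^{-(q-1)\Delta_q}=\frac{\operatorname{tr}G^q}{W}\ge\sum_xw_x\theta_x^{q-1+\beta}\ge e^{-(q-1+\beta)\Gamma_q},$$
where the last step is the power mean inequality. Since $(q-1)/(q-1+\beta)=a_q$, the proof is complete. ∎

## 4. Tests of sharpness

**Theorem 2.**

1. *For $1\le q\le2$ there are datasets with arbitrarily large gap and $\Gamma_q\ge\Delta_q+\log(1+\Delta_q)-3$.*
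2. *For $q>1$ and every $\delta>0$ there is a sequence of datasets with $\Delta_q\to\delta$ and $\Gamma_q\to(q-1)\delta$.*
3. *There is a sequence of datasets with $\Delta_1\to\infty$ and $\Gamma_1\to0$.*

### 4.1 Ranked lists

*Proof of part 1.* Fix $L\ge2$, and put
$$H=\sum_{i=1}^L\frac1i,\qquad\gamma_i=(iH)^{-1/2},\qquad\sigma=\sum_{i=1}^L\gamma_i.$$
Then $L/H\le\sigma^2\le L$. Let $X$ be the set of lists $x=(x_1,\dots,x_L)$ of distinct items from $\{1,\dots,N\}$. Take $p$ uniform and $v_x=\sum_i\gamma_ie_{x_i}\in\mathbb R^N$. We let $N\to\infty$ with $L$ fixed.

By symmetry, $r_x=\sigma^2/N$ for every $x$. The matrix $\rho$ has one eigenvalue $\sigma^2/N$ and $N-1$ eigenvalues $(1-\sigma^2/N)/(N-1)$. So $D_q=N/\sigma^2$ and $\mathrm{VS}_q\sim N$, and $\Delta_q\to\log\sigma^2$.

We claim that, uniformly over clusters $c$ with $t_c>0$,
$$\sum_{x\in c}p_xr_x^c\le(4+o(1))\frac{m_c}{NH}.\tag{20}$$
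If $m_c\le N^{-3/2}$, this follows from $r_x^c\le m_c$. Suppose that $m_c>N^{-3/2}$.

The left side of (20) equals $\sum_ju_j^2$, where $u_j=\sum_{x\in c}p_x\langle v_x,e_j\rangle$. Let $\pi_j$ be the mass of the lists in $c$ that contain $j$. Each event $\{x_i=j\}$ has mass $1/N$, and $u_j$ is largest when the smallest ranks $i$ are used first. Hence
$$u_j\le\int_0^{\pi_j}(NHs)^{-1/2}\,ds=2\sqrt{\frac{\pi_j}{NH}}.$$
The lists that share two or more items with $y_c$ have mass $O(N^{-2})$. So $\sum_{j\in y_c}\pi_j\le(1+o(1))m_c$, and the items $j\in y_c$ contribute at most the right side of (20).

Since $t_c>0$, every list in $c$ shares an item with $y_c$. For $j\notin y_c$ this forces $u_j\le\pi_j=O(N^{-2})$. As $\sum_j\pi_j=Lm_c$, these items contribute $O(N^{-2})\,m_c$. This proves (20).

Clusters with $t_c=0$ have fit 0. So every clustering satisfies $\sum_xp_x\theta_x\le(4+o(1))/(\sigma^2H)$. Here $w=p$, and a power mean of order $q-1\le1$ is at most the arithmetic mean. Thus
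$$\Gamma_q\ge\Delta_q+\log H-\log4-o(1).$$
Since $\log\sigma^2\le H$ and $H\ge3/2$, we have $1+\Delta_q\le2H$ for large $N$. The stated inequality follows because $\log8<3$. The gap becomes arbitrarily large as $L$ grows. ∎

### 4.2 Equidistant elements

*Proof of parts 2 and 3.* Take $n$ equally frequent elements with all off-diagonal similarities equal to $z\in(0,1)$, and let $n\to\infty$. Then $D_q\to1/z$. The matrix $\rho$ has one eigenvalue $z+(1-z)/n$ and $n-1$ eigenvalues $(1-z)/n$. So $\Delta_1\to\infty$, while $\Delta_q\to\log(1/z)/(q-1)$ for $q>1$.

A cluster of at most $\sqrt n$ elements has isolation at most $1/(z\sqrt n)$. A larger cluster has tightness $z+o(1)$. Thus every fit is at most $z+o(1)$, and a single cluster attains this. Hence $\Gamma_q\to\log(1/z)$ for all $q\ge1$.

For part 2 take $z=e^{-(q-1)\delta}$. For part 3 let $z\to1$ sufficiently slowly. ∎

These datasets also have $\mathrm{VS}_\infty=D_\infty$. Agreement at $q=\infty$ therefore does not imply a good clustering.

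## 5. Discussion

### 5.1 Sentropy as a cluster count

A small misfit means that LCR approximates the effective number of clusters, and that $Z$ is close to a partition matrix row by row.

**Corollary 1.** *Take an optimal clustering at $q=1$. Let $\mathcal N=\exp(-\sum_cm_c\log m_c)$, and let $P$ be its 0–1 partition matrix. Then*
$$e^{-2\Gamma_1}D_1\le\mathcal N\le e^{\Gamma_1}D_1\le C\,(1+\Delta_1)\,\mathrm{VS}_1,$$
*and*
$$\prod_x\left(\frac{\sum_yp_y\min\{Z_{xy},P_{xy}\}}{\sum_yp_y\max\{Z_{xy},P_{xy}\}}\right)^{p_x}\ge e^{-3\Gamma_1}.$$

*Proof.* The lower bound on $\mathcal N$ follows from (4), $r_x\ge r_x^c$ and $t_c\ge\theta_x$. The upper bounds follow from $m_c\ge r_x^c\ge\theta_xr_x$ and (2).

For $x\in c$, the ratio in the product is $r_x^c/(r_x+m_c-r_x^c)$. This is at least $(r_x^c/r_x)(r_x^c/m_c)$, because $(r_x-r_x^c)(m_c-r_x^c)\ge0$. The first factor has geometric mean at least $e^{-\Gamma_1}$. By (4), the second has geometric mean at least $e^{-2\Gamma_1}$. ∎

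In particular, if $\mathrm{VS}_1\le(1+\varepsilon)D_1$ with $\varepsilon\le1$, both sentropies equal $\mathcal N$ to within a factor $1+O(\varepsilon)$. This is compatible with the weak correlation with cluster counts reported in [1]. Those clusters are defined by density, whereas ours are defined at the scale set by $Z$.

### 5.2 Scope

The clusterings in the proof of Theorem 1 can be computed in polynomial time without finding any eigenvalues. We have not optimized the constants, and they are too large for the bounds to serve as numerical certificates on typical data. We do not claim that $a_q$ is optimal for $q>1$, and we have not treated the inverse question for $q<1$.

One fact about those orders does follow from the proof. For $q<1$ the function $\lambda^{q-1}$ is convex and decreasing, so (7) reverses and gives $\operatorname{tr}\rho^q\ge\sum_xp_xr_x^{q-1}$. Hence $\mathrm{VS}_q\ge D_q$ holds at negative orders without the full-rank assumption of [1], provided VS is computed from the nonzero eigenvalues.

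## 6. Conclusion

At every finite order above one, the two sentropies are close if and only if the dataset splits into tight, isolated clusters. At order one the converse fails, but closeness still forces such a split. A ratio $K=\mathrm{VS}_1/D_1$ guarantees a geometric mean fit of order $1/(K\log(eK))$, and no better guarantee holds in general. Computing both sentropies therefore gives information about cluster structure as well as about diversity.

## References

1. P. Nguyen, J. Couch, R. Bansal, A. Morgan, C. Tam, M. Li, R. Arnaout and R. Arnaout, *Which similarity-sensitive entropy (sentropy)?*, arXiv:2511.03849.
2. T. Leinster and C. A. Cobbold, *Measuring diversity: the importance of species similarity*, Ecology 93 (2012).
3. R. Reeve et al., *How to partition diversity*, arXiv:1404.6520.
4. D. Friedman and A. B. Dieng, *The Vendi score: a diversity evaluation metric for machine learning*, TMLR (2023).
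5. A. P. Pasarkar and A. B. Dieng, *Cousins of the Vendi score*, AISTATS (2024).
6. F. Bach, *Information theory with kernel methods*, arXiv:2202.08545.
7. J. R. Lee, S. Oveis Gharan and L. Trevisan, *Multiway spectral partitioning and higher-order Cheeger inequalities*, J. ACM 61 (2014).
8. G. Schiebinger, M. J. Wainwright and B. Yu, *The geometry of kernelized spectral clustering*, arXiv:1404.7552.
9. Z. Jin, A. Milojević, I. Tomon and S. Zhang, *From small eigenvalues to large cuts, and Chowla's cosine problem*, arXiv:2509.03490.
10. M. K. Goh and H. Hatami, *Block complexity and idempotent Schur multipliers*, preprint (2025).
11. J. Cardinal, S. Fiorini and G. Joret, *Tight results on minimum entropy set cover*, Algorithmica 51 (2008).
12. K. Jain, M. Mahdian, E. Markakis, A. Saberi and V. V. Vazirani, *Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP*, J. ACM 50 (2003).
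13. M. Charikar, S. Guha, É. Tardos and D. B. Shmoys, *A constant-factor approximation algorithm for the k-median problem*, J. Comput. Syst. Sci. 65 (2002).
14. M. Charikar, V. Guruswami and A. Wirth, *Clustering with qualitative information*, J. Comput. Syst. Sci. 71 (2005).
15. H. Araki, *On an inequality of Lieb and Thirring*, Lett. Math. Phys. 19 (1990).
16. B. Simon, *Trace Ideals and Their Applications*, 2nd ed., AMS (2005), Chapter 2.
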